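\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathptmx}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,booktabs,framed}
\usepackage[framed]{ntheorem}
\newframedtheorem{frm-thm}{Theorem}
\newtheorem{lemma}{Lemma}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{Hierarchy of learnability beyond the higher Nishimori manifold:\\
From mobile charges to general CSS codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noisy local measurements of a deformed CSS code reveal some nonlocal observables and hide others. Ebisu and Honda showed that the product of two learnable observables is learnable when the deformation $K$ is ferromagnetic and the measurement is Gaussian with strength $\Delta=K$. We study this hierarchy without the matching condition. For two-point correlators of mobile charges in an infinite translation invariant code, we prove it for every ergodic prior and every translation invariant weak measurement of single qubits, with no sign condition on the couplings. The product inequality then holds without loss for long distance order parameters optimized within each charge sector. This covers all $K\geq0$ and $\Delta>0$ for the dipole correlators of the rank-2 toric code and the X-cube model with plus boundary conditions. For arbitrary observables, uniform $K>0$ and Gaussian measurements, we show that the hierarchy holds for all finite CSS codes if and only if $\Delta\leq K$. At each $\Delta>K$ there are codes, with no bound on their weights, in which two learning correlators are close to $1/2$ while that of the product is close to zero. For undeformed codes, $K=0$, we prove that the Gaussian learning threshold of a product never exceeds the larger threshold of its factors.
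\end{abstract}

\tableofcontents

\section{Introduction}

A topological code keeps its quantum information where no local probe can read it~\cite{Kitaev,Dennis}. When every qubit is measured weakly, the outcomes taken together may still reveal a nonlocal observable. For a code wavefunction deformed with strength $K$~\cite{CC}, deciding whether this happens is a Bayesian inference problem for a classical spin model~\cite{Putz,NJ}. The relevant quantity is the learning correlator $C_v$, the mean square of the posterior expectation of an observable $O_v$. The observable is called learnable if $C_v$ stays positive at long distances.

Exact results are available on the \emph{higher Nishimori line}, where the strength $\Delta$ of a Gaussian measurement equals $K$. There the learning correlator coincides with a correlator of the unmeasured model~\cite{Patil,Wiese,Potts}. A related mapping holds for a spin glass with correlated disorder~\cite{NishPure}. Ebisu and Honda~\cite{EH} extended this identity to Calderbank--Shor--Steane (CSS) codes and combined it with the Griffiths--Kelly--Sherman (GKS) inequalities. Their Theorem~1 bounds the correlator of the product $O_{v\oplus w}=O_vO_w$:
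\begin{equation}
 C_{v\oplus w}\geq C_vC_w
 \qquad\text{if }\Delta_j=K_j\geq0\text{ for every qubit }j.
 \label{EHthm}
\end{equation}
In particular, the product of two learnable observables is learnable. We refer to this implication as the \emph{hierarchy}.

Ebisu and Honda ask how much of this survives for unmatched parameters and for other measurement protocols. Off the matched manifold the identity with the unmeasured model is lost, and the posterior is in general a frustrated spin system to which GKS does not apply. Even at $K=0$, which is the ordinary Nishimori line, the Griffiths-type inequalities of Refs.~\cite{MNC,Kitatani} concern monotonicity in the disorder parameters and do not take the product form~\eqref{EHthm}.

In this work, we first remove the matching condition, the sign condition and the Gaussian assumption for two-point correlators of mobile charges. We assume that the code is infinite and translation invariant, that the prior is ergodic, and that the qubits are measured weakly by a translation invariant protocol. Theorem~\ref{thm1} states that the learnable charges form a group, and that~\eqref{EHthm} holds for their long distance order parameters once these are optimized within each charge sector. Ferromagnetic models with plus boundary conditions are ergodic at every coupling. In that state, the long range dipole hierarchies found in Ref.~\cite{EH} for the rank-2 toric code and the X-cube model therefore extend to all $K\geq0$ and $\Delta>0$.

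We then return to the full generality of~\eqref{EHthm}, namely arbitrary observables in arbitrary finite CSS codes. For Gaussian measurements with $0<\Delta_j\leq K_j$, Theorem~\ref{thm2} gives an inequality that reduces to~\eqref{EHthm} at $\Delta=K$ and implies $C_{v\oplus w}\geq(C_vC_w)^2$. It also gives~\eqref{EHthm} itself for binary measurements whose strength is at most $K_j$. Theorem~\ref{thm3} shows that the Gaussian range is optimal: the hierarchy fails for some sequence of codes at every point $\Delta>K>0$. These codes are not geometrically local.

The undeformed line $K=0$ behaves differently from the region just above it. For every finite code, Theorem~\ref{thm4} bounds $C_{v\oplus w}$ at Gaussian strength $(1+\epsilon)\Delta$ from below by a power of $C_vC_w$ at strength $\Delta$, with an exponent that depends only on $\epsilon$. For given sequences of codes and observables, the hierarchy thus holds at every uniform measurement strength with at most one exception.

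Section~\ref{setup} fixes the notation. Section~\ref{mobile} treats mobile charges, and Sec.~\ref{examples} applies the result to two codes. General codes are the subject of Sec.~\ref{general}, and Sec.~\ref{outlook} lists what remains open. Two appendices contain the technical steps.

\section{Learning problem for CSS codes}\label{setup}

We begin by recalling the classical formulation of Ref.~\cite{EH} and three elementary facts about it.

\subsection{Spin model and measurement record}

Each stabilizer generator $S_k$ of one Pauli type carries a spin $\sigma_k=\pm1$. A \emph{pattern} $v$ is a finite set of spins, and $O_v=\prod_{k\in v}\sigma_k$. We write $\oplus$ for the symmetric difference. If $A_j$ is the set of generators that anticommute with the Pauli operator measured on qubit $j$, that operator becomes the monomial $B_j=O_{A_j}$. Any finite list of patterns $A_j$ arises from a CSS code, by taking $S_k=\prod_{j:k\in A_j}X_j$ and measuring $Z_j$. The physical observables are the $O_u$ with $u$ in the group $\cL$ of finite sums of the $A_j$.

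In a finite code, the deformed wavefunction defines the prior
\begin{equation}
 P_K(\sigma)=\frac{1}{Z(K)}\exp\Bigl[\sum_jK_jB_j(\sigma)\Bigr],
\end{equation}
with expectation $\av{\cdot}_K$. Given $\sigma$, the outcomes $m_j$ are independent. For a Gaussian measurement, $m_j$ has mean $B_j$ and variance $1/\Delta_j$. For a binary measurement of strength $g_j$, the outcome $m_j=\pm1$ has probability proportional to $e^{g_jm_jB_j}$. The posterior is then $P_J$, with $J_j=K_j+\Delta_jm_j$ or $J_j=K_j+g_jm_j$, respectively. We denote posterior expectations by $\av{\cdot}_m$ and the average over all randomness by $\E$. The learning correlator, written $\mathcal C^{(2)}_u$ in Ref.~\cite{EH}, is
\begin{equation}
 C_u=\E\av{O_u}_m^2=\E\bigl[O_u\av{O_u}_m\bigr].
\end{equation}
In a finite code it vanishes by symmetry unless $u\in\cL$. Along a sequence of finite codes and patterns, we call $u$ \emph{learnable} if $\liminf C_u>0$.

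For $K_j\geq0$, the GKS inequalities~\cite{Griffiths,KS} state that
\begin{equation}
 \av{O_v}_K\geq0,\qquad \av{O_vO_w}_K\geq\av{O_v}_K\av{O_w}_K .
 \label{GKS}
\end{equation}
In particular, $\av{O_v}_K$ is nondecreasing in each coupling.

\subsection{Estimators and replicas}

The following facts hold for any prior. First, let $\Phi(\sigma)$ be a vector valued observable, and let $F$ be computed from the record and independent auxiliary randomness. Since $\E[F\cdot\Phi]=\E[F\cdot\av{\Phi}_m]$, the Cauchy--Schwarz inequality gives
\begin{equation}
 \bigl(\E[F\cdot\Phi]\bigr)^2\leq\E|F|^2\;\E|\av{\Phi}_m|^2 .
 \label{est}
\end{equation}
Second, the posterior mean minimizes the squared error:
\begin{equation}
 1-C_u=\min_{|f|\leq1}\E\bigl(O_u-f(m)\bigr)^2 .
 \label{mmse}
\end{equation}
A weaker Gaussian record can be made from a stronger one by adding noise, so $C_u$ is nondecreasing in each $\Delta_j$.

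Third, let $\sigma'$ be a sample from the posterior, independent of $\sigma$ given $m$. Then $C_u=\E\,O_u(\sigma\sigma')$. Since $ab\geq a+b-1$ for signs $a$ and $b$,
\begin{equation}
 C_{v\oplus w}\geq C_v+C_w-1 .
 \label{trivial}
\end{equation}

\section{Hierarchy for mobile charges}\label{mobile}

In this section, spatial averaging takes over the role that GKS plays in Ref.~\cite{EH}. We first express long range learnability through the overlap of two replicas. We then bound the correlator of four distant charges, and finally bring the charges together in pairs.

\subsection{Charge sectors and order parameters}

We work directly in infinite volume and condition on the entire record. The assumptions are as follows.
\begin{itemize}
\item[(H1)] There are countably many spins and qubits, and each $A_j$ is finite. A group $\mathbb Z^d$, $d\geq1$, acts freely on both by translations $T_x$, with $A_{T_xj}=T_xA_j$.
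\item[(H2)] The prior is a translation invariant law of $\sigma$ under which $B=(B_j)_j$ is ergodic.
\item[(H3)] Given $\sigma$, the outcomes $m_j\in\mathbb R$ are independent with laws $W_j^{B_j}$, and $W^\pm_{T_xj}=W^\pm_j$.
\end{itemize}
The group $\mathbb Z^d$ may be a proper subgroup of the lattice translations. The prior need not be a Gibbs state. We call the protocol \emph{weak} if, for each $j$, the laws $W_j^+$ and $W_j^-$ are distinct and mutually absolutely continuous, with
\begin{equation}
 D_j:=\max_\pm\int\Bigl(\frac{dW_j^\mp}{dW_j^\pm}\Bigr)^2dW_j^\pm<\infty .
 \label{weak}
\end{equation}
Gaussian and binary measurements of any finite positive strength are weak in this sense.

A pattern $v$ is \emph{mobile} if $v\oplus T_xv\in\cL$ for all $x\in\mathbb Z^d$. This means that $v$ and any translate of it are the two ends of a string of measured Pauli operators. The mobile patterns form a group containing $\cL$, and the cosets $v\oplus\cL$ are the \emph{charge sectors}.

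For a mobile pattern and the box $\Lambda_n=\{1,\dots,n\}^d$, define the overlap field and its average by
\begin{equation}
 \tau_v(x)=O_{T_xv}(\sigma\sigma'),\qquad
 \tau_v^{(n)}=\frac1{|\Lambda_n|}\sum_{x\in\Lambda_n}\tau_v(x).
\end{equation}
The law of $(\sigma,\sigma',m)$ is translation invariant. It is the relatively independent joining of ergodic theory~\cite{Furstenberg}, and it need not be ergodic. By the mean ergodic theorem, $\tau_v^{(n)}$ converges in $L^2$ to $\bar\tau_v=\E[\tau_v(0)\mid\mathcal I]$, where $\mathcal I$ is the $\sigma$-algebra of invariant events. Hence the order parameter
\begin{equation}
 q_v:=\lim_{n\to\infty}\frac1{|\Lambda_n|^2}\sum_{x,y\in\Lambda_n}C_{T_xv\oplus T_yv}=\E\,\bar\tau_v^2
 \label{qdef}
\end{equation}
always exists. It equals $\lim_{|x|\to\infty}C_{v\oplus T_xv}$ whenever the latter limit exists. Its value depends on how the ends of the string are dressed, so we also introduce the order parameter of the sector,
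\begin{equation}
 Q_v:=\sup_{u\in\cL}q_{v\oplus u}.
\end{equation}

\subsection{Relation among order parameters}

Let $\Phi_v(\sigma)$ be the unit vector with components $|\Lambda_n|^{-1}O_{T_xv\oplus T_yv}(\sigma)$, where $x,y\in\Lambda_n$. By mobility it is a function of $B$, and
$\Phi_v(\sigma)\cdot\Phi_v(\sigma')=(\tau_v^{(n)})^2$. Averaging over $\sigma'$, we find the $L^2$ limit
\begin{equation}
 \Phi_v\cdot\av{\Phi_v}_m=\E\bigl[(\tau_v^{(n)})^2\mid\sigma,m\bigr]
 \longrightarrow\E\bigl[\bar\tau_v^2\mid\sigma,m\bigr].
 \label{limit}
\end{equation}
The right side is translation invariant, because $\bar\tau_v$ and the conditioning $\sigma$-algebra are invariant. It is a function of $(B,m)$, because the left side is.

The pair $(B,m)$ is ergodic. Indeed, $m_j$ can be generated from $B_j$ and an independent uniform variable. The field of these uniform variables is mixing since the action is free, and the product of an ergodic system with a mixing one is ergodic. The limit in~\eqref{limit} is therefore a constant, equal to its mean $q_v$. Conditioning further on $m$ gives a second limit:
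\begin{equation}
 \Phi_v\cdot\av{\Phi_v}_m\longrightarrow q_v,\qquad
 |\av{\Phi_v}_m|^2\longrightarrow q_v\qquad\text{in }L^2 .
 \label{selfav}
\end{equation}

Now take two mobile patterns $v,w$, and apply~\eqref{est} to
\begin{equation*}
 \Phi=\Phi_v\otimes\Phi_w,\qquad F=\av{\Phi_v}_m\otimes\av{\Phi_w}_m .
\end{equation*}
The quantities in~\eqref{selfav} are bounded by one, so both $\E[F\cdot\Phi]$ and $\E|F|^2$ tend to $q_vq_w$. Also, $\E|\av{\Phi}_m|^2=\E(\tau_v^{(n)}\tau_w^{(n)})^2$. In the limit we obtain
\begin{equation}
 \E\bigl[\bar\tau_v^2\bar\tau_w^2\bigr]\geq q_vq_w .
 \label{four}
\end{equation}

The left side of~\eqref{four} describes four charges that are all far apart. To fuse them in pairs, note that $\tau_{v\oplus T_yw}(0)=\tau_v(0)\tau_w(y)$. Since $\bar\tau_w$ is $\mathcal I$-measurable, we have in $L^2$
\begin{equation}
 \frac1{|\Lambda_n|}\sum_{y\in\Lambda_n}\bar\tau_{v\oplus T_yw}
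 =\E\bigl[\tau_v(0)\tau_w^{(n)}\mid\mathcal I\bigr]
 \longrightarrow\bar\tau_v\bar\tau_w .
\end{equation}
Convexity of the square, together with~\eqref{qdef} and~\eqref{four}, yields
\begin{equation}
 \liminf_{n\to\infty}\frac1{|\Lambda_n|}\sum_{y\in\Lambda_n}q_{v\oplus T_yw}\geq q_vq_w .
 \label{fuse}
\end{equation}

\subsection{Exact hierarchy of charge sectors}

It remains to compare different patterns in one sector. In Appendix~\ref{appA}, we show that a weak protocol satisfies
\begin{equation}
 C_{u\oplus A_j}\geq c_j\,C_u\qquad\text{for all }u,
 \label{dress}
\end{equation}
where $c_j>0$ depends only on $W_j^\pm$. This leads to the following result.

\begin{frm-thm}[Hierarchy of mobile charges]\label{thm1}
Assume \textup{(H1)--(H3)}. For any mobile patterns $v_1,\dots,v_M$,
\begin{equation}
 \boxed{Q_{v_1\oplus\cdots\oplus v_M}\geq\prod_{\lambda=1}^MQ_{v_\lambda}.}
 \label{main1}
\end{equation}
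If the protocol is weak, then $q_v>0$ if and only if $Q_v>0$. In that case, for mobile $v$ and $w$,
\begin{equation}
 \boxed{q_v>0\ \text{ and }\ q_w>0\quad\Longrightarrow\quad q_{v\oplus w}>0 .}
 \label{main1b}
\end{equation}
\end{frm-thm}

To see this, observe that every $v\oplus T_yw$ lies in the sector of $v\oplus w$. Thus~\eqref{fuse} gives $Q_{v\oplus w}\geq q_vq_w$. Taking the supremum over both sectors and iterating proves~\eqref{main1}. Next, let $u=A_{j_1}\oplus\cdots\oplus A_{j_k}$. Applying~\eqref{dress} $k$ times at each end of the string in~\eqref{qdef} gives
$q_v\geq(c_{j_1}\cdots c_{j_k})^2q_{v\oplus u}$. Hence $Q_v>0$ implies $q_v>0$, and the converse is immediate. The implication~\eqref{main1b} now follows from~\eqref{main1}.

Unlike~\eqref{EHthm}, the theorem concerns only the long distance limit. It gives no bound on critical exponents.

\section{Examples of CSS codes}\label{examples}

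We now check the assumptions for the two codes studied in Ref.~\cite{EH}, with Pauli-$Z$ measurements. We first recall the standard argument that gives (H2) at every ferromagnetic coupling.

\subsection{Ferromagnetic priors (review)}

Let $K_j\geq0$ be translation invariant, and let each spin belong to finitely many $A_j$. Write $\av{\cdot}_V$ for the Gibbs state in a finite set $V$ with all other spins fixed to $+1$. By~\eqref{GKS}, $\av{O_v}_V$ decreases as $V$ grows. The limit $\av{\cdot}_+$, called the \emph{plus state}, therefore exists and is translation invariant. Fix $V\supset v\cup w$. For large $x$, the sets $V$ and $T_xV$ are disjoint and no $A_j$ meets both, so
\begin{equation}
 \av{O_v}_+\av{O_w}_+\leq\av{O_vO_{T_xw}}_+
 \leq\av{O_vO_{T_xw}}_{V\cup T_xV}=\av{O_v}_V\av{O_w}_V .
\end{equation}
Letting $x\to\infty$ and then enlarging $V$ shows that the plus state is mixing. It is thus ergodic under every infinite subgroup of translations, even at a first order transition. In both examples we use this state and any translation invariant weak protocol.

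\subsection{Rank-2 toric code}

For the rank-2 toric code~\cite{PW}, the monomials are~\cite{EH}
\begin{equation*}
 \sigma_r\sigma_{r+2e_1},\qquad \sigma_r\sigma_{r+2e_2},\qquad
 \sigma_r\sigma_{r+e_1}\sigma_{r+e_2}\sigma_{r+e_1+e_2},\qquad r\in\mathbb Z^2 .
\end{equation*}
Every single spin is mobile under the translations $(2\mathbb Z)^2$. The open dipole string ends on the pattern $D=\{0\}$, and the two monopole strings end on $M_a=\{0,e_a\}$, $a=1,2$. The patterns $\{0\}$ and $\{e_a\}$ have equal order parameters by translation invariance. Theorem~\ref{thm1} gives
\begin{equation}
 \boxed{Q_{M_a}\geq Q_D^2,\qquad q_D>0\ \Longrightarrow\ q_{M_1}>0\text{ and }q_{M_2}>0 .}
\end{equation}
Thus no choice of nonnegative couplings and positive measurement strengths produces a phase in which the dipole string is learnable and a monopole string is not.

\subsection{X-cube model}

For the X-cube model~\cite{VHF}, the monomials are the four-spin plaquette terms of the cubic lattice~\cite{EH}. We take the translations of the $xy$ plane. The vertical dipole $D_h=\{0,he_3\}$ is mobile, since a column of $h$ plaquettes moves it by one horizontal step. It is the sum of $h$ vertical translates of $D_1$. Hence, for every fixed $h$,
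\begin{equation}
 \boxed{Q_{D_h}\geq Q_{D_1}^h,\qquad q_{D_1}>0\ \Longrightarrow\ q_{D_h}>0 .}
\end{equation}

\section{Hierarchy for general codes}\label{general}

We now drop all spatial structure and consider arbitrary observables in finite codes. The answer depends on whether $\Delta\leq K$, $\Delta>K>0$, or $K=0$. We write $C_u(\Delta)$ to display the Gaussian strengths at fixed $K$.

\subsection{Below the higher Nishimori manifold}

We use Nishimori's gauge averaging, in a two-temperature form similar to that of Ref.~\cite{NishTwo}. For $K_j,\Delta_j>0$, set
\begin{equation}
 \Delta_j^*=K_j^2/\Delta_j,\qquad J_j^*=K_jJ_j/\Delta_j .
\end{equation}
Let $\gamma_\Delta$ be the law of independent centered Gaussians with variances $\Delta_j$. Completing the square shows that the posterior couplings $J_j=K_j+\Delta_jm_j$ have a law proportional to
\begin{equation}
 Z(J)\,e^{\sum_jJ_j^*}\,\gamma_\Delta(dJ).
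 \label{lawJ}
\end{equation}
For a spin configuration $\eta$, the substitution $J_j\to B_j(\eta)J_j$ preserves $\gamma_\Delta$ and $Z(J)$, and multiplies $\av{O_u}_J$ by $O_u(\eta)$. We make this substitution in $C_u=\E\av{O_u}_J^2$ and in $\av{O_u}_K=\E\av{O_u}_J$, and average over $\eta$. With the probability measure $\nu\propto Z(J)Z(J^*)\gamma_\Delta(dJ)$, the result is
\begin{equation}
 C_u(\Delta)=\int\av{O_u}_J^2\,d\nu,\qquad
 \av{O_u}_K=\int\av{O_u}_J\av{O_u}_{J^*}\,d\nu .
 \label{twotemp}
\end{equation}
The map $J\mapsto J^*$ sends $\gamma_\Delta$ to $\gamma_{\Delta^*}$, and $K_jJ_j^*/\Delta_j^*=J_j$. The first identity at strength $\Delta^*$ therefore reads $C_u(\Delta^*)=\int\av{O_u}_{J^*}^2d\nu$. By Cauchy--Schwarz,
\begin{equation}
 C_u(\Delta)\,C_u(\Delta^*)\geq\av{O_u}_K^2 .
 \label{dual}
\end{equation}
At $\Delta=K$, Eq.~\eqref{twotemp} is the higher Nishimori identity $C_u(K)=\av{O_u}_K$~\cite{Patil,Wiese,EH}. Monotonicity in $\Delta$ then gives
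\begin{equation}
 C_u(\Delta)\leq\av{O_u}_K\qquad\text{if }\Delta_j\leq K_j\text{ for all }j .
 \label{upper}
\end{equation}

For binary measurements with $0\leq g_j\leq K_j$, one can say more. Every posterior is then ferromagnetic, so $\av{O_u}_m$ is nonnegative and increasing in $m$. The record has probability $\pi(m)\propto Z(J)$. By~\eqref{GKS}, the mixed second derivatives of $\log Z$ are nonnegative for $J\geq0$, and hence
$\pi(m\vee m')\pi(m\wedge m')\geq\pi(m)\pi(m')$.
Under this condition, the Fortuin--Kasteleyn--Ginibre inequality~\cite{FKG} states that increasing functions of $m$ are positively correlated.

\begin{frm-thm}[Hierarchy below the manifold]\label{thm2}
Consider any finite CSS code, and let $u=v_1\oplus\cdots\oplus v_M$. For Gaussian measurements with $0<\Delta_j\leq K_j$ for all $j$,
\begin{equation}
 \boxed{C_u(\Delta)\geq C_u(\Delta)\,C_u(\Delta^*)\geq\prod_{\lambda=1}^MC_{v_\lambda}(\Delta)^2 .}
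 \label{main2}
\end{equation}
For binary measurements with $0\leq g_j\leq K_j$ for all $j$,
\begin{equation}
 \boxed{C_u\geq\prod_{\lambda=1}^MC_{v_\lambda}.}
 \label{main2b}
\end{equation}
\end{frm-thm}

The first inequality in~\eqref{main2} is $C_u(\Delta^*)\leq1$. The second follows by applying~\eqref{dual}, \eqref{GKS} and~\eqref{upper} in turn. At $\Delta=K$ we have $\Delta^*=\Delta$, and it becomes Theorem~1 of Ref.~\cite{EH}. For~\eqref{main2b}, GKS in the posterior gives $C_u\geq\E\prod_\lambda\av{O_{v_\lambda}}_m^2$, and positive correlation of the factors completes the proof.

\subsection{Above the higher Nishimori manifold}\label{above}

Fix $\Delta>K>0$, and give every qubit these two parameters. We construct a code whose prior has two coexisting phases. One observable is learnable only in the more ordered phase, and the other only in the less ordered phase. The construction uses series and parallel composition, in the spirit of Moore and Shannon~\cite{MS}.

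It is convenient to allow two idealized ingredients and to remove them at the end. In a \emph{generalized model}, some spins may be \emph{revealed}, meaning that their values are part of the record. The prior may also carry extra factors $e^{\kappa O_u}$, where $\kappa\geq0$ and $u$ consists of revealed spins. A \emph{block} is a finite generalized model with a marked monomial $X$ that contains an unrevealed spin. Its parameters are
\begin{equation}
 t=\E\theta\in[0,1),\qquad s=\E\theta^2,\qquad\text{where }\theta=\av{X}_m .
\end{equation}

We use two operations. An \emph{$\ell$-chain} of a block consists of $\ell$ independent copies, marked by $X_1\cdots X_\ell$. It has $\theta=\theta_1\cdots\theta_\ell$ and parameters $(t^\ell,s^\ell)$. To \emph{attach} a block to a monomial $O$ of a host model, we take their independent union and condition on $X=O$. Solving this constraint for an unrevealed spin of $X$ gives another generalized model. Given the host and the record of the block, the constraint has probability $(1+O\theta)/2$. Attaching therefore multiplies the prior of the host by $1+tO$, up to normalization. Given the host spins, the new record is independent of the old one and has density
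\begin{equation}
 \frac{1+O\theta}{1+Ot}
 \label{attach}
\end{equation}
with respect to its law in the isolated block.

The following three lemmas are proved in Appendix~\ref{appB}.

\begin{lemma}[Amplification]\label{amp}
Attach $n\geq1$ copies of a block with parameters $(t,s)$ to $O$, and let $n$ and the block vary along a sequence. If $nt\to0$ and $ns\to\infty$, the new records determine $O$ with error probability tending to zero. If $t=0$ and $ns\to0$, the total variation distance between their laws given $O=1$ and $O=-1$ tends to zero.
\end{lemma}

\begin{lemma}[Removal of the idealizations]\label{remove}
For every finite generalized model and $\delta>0$, there is an ordinary model on a larger finite set of spins, with parameters $(K,\Delta)$ on all qubits, in which every correlator $C_u$ of the original spins changes by less than $\delta$.
\end{lemma}

\begin{lemma}[Switches]\label{switch}
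There are blocks $\mathcal S_2$ and $\mathcal S_4$, each with a monomial $z$ of revealed spins satisfying $\E[X\mid z]=0$, such that $s_r=\E\theta^2$ and $s_r^+=\E[\theta^2\mid z=1]$ obey
\begin{equation}
 s_2^+>s_2,\qquad s_4^+<s_4 .
\end{equation}
\end{lemma}

In $\mathcal S_4$, fixing $z=1$ by an infinite ferromagnetic coupling makes $X$ harder to learn. We amplify this effect as follows. Choose $\alpha_r$ strictly between $s_r$ and $s_r^+$, and let $n_r=\lceil\alpha_r^{-\ell}\rceil$. Start from two free spins $\sigma_1,\sigma_2$, and put $v=\{1\}$, $w=\{2\}$. Attach $n_4$ $\ell$-chains of $\mathcal S_4$ to $\sigma_1$, and $n_2$ $\ell$-chains of $\mathcal S_2$ to $\sigma_2$. Let $P_0$ be the resulting joint law of spins and record. Let $E$ be the event that the monomials $z_i$ of all the switches equal $+1$, and let $P_1=P_0(\,\cdot\mid E)$.

The law $P_1$ is the same construction with every switch conditioned on $z=1$. Under either law, all chains have $t=0$, the spins $\sigma_1,\sigma_2$ are unbiased, and the two halves of the system are independent. In particular, $C_{v\oplus w}=C_vC_w$ under either law. As $\ell\to\infty$,
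\begin{equation*}
 n_4s_4^\ell\to\infty,\qquad n_2s_2^\ell\to0,\qquad
 n_4(s_4^+)^\ell\to0,\qquad n_2(s_2^+)^\ell\to\infty .
\end{equation*}
Lemma~\ref{amp} therefore gives
\begin{equation}
 (C_v,C_w,C_{v\oplus w})\longrightarrow
 \begin{cases}(1,0,0)&\text{under }P_0,\\ (0,1,0)&\text{under }P_1.\end{cases}
 \label{phases}
\end{equation}
For $0<p<1$, the mixture of the two laws is
\begin{equation}
 pP_0+(1-p)P_1=p\exp\Bigl[\kappa\prod_i\frac{1+z_i}2\Bigr]P_0,
 \qquad e^\kappa=1+\frac{1-p}{pP_0(E)} .
\end{equation}
Expanding the product gives nonnegative couplings among revealed spins, so the mixture is again a generalized model. The extra factor is a function of the record and does not change the posterior. Each $C_u$ of the mixture is thus the corresponding convex combination of its values under $P_0$ and $P_1$. Combining~\eqref{phases} with Lemma~\ref{remove} and Theorem~\ref{thm2}, we arrive at the following result.

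\begin{frm-thm}[Sharp boundary of the hierarchy]\label{thm3}
Let $\Delta>K>0$ and $0<p<1$. There is a sequence of finite CSS codes, with deformation $K$ and Gaussian strength $\Delta$ on every qubit, and of patterns $v,w\in\cL$, such that
\begin{equation}
 \boxed{C_v\to p,\qquad C_w\to1-p,\qquad C_{v\oplus w}\to0 .}
\end{equation}
Consequently, for uniform $K,\Delta>0$, the product of two learnable observables is learnable in every sequence of finite CSS codes if and only if $\Delta\leq K$.
\end{frm-thm}

Here $v,w\in\cL$ because their correlators are nonzero. The example saturates~\eqref{trivial}, which holds for every prior, so the failure is as strong as possible. We do not claim that these codes have bounded weights.

\subsection{Undeformed codes}

Finally, let $K_j=0$ for all $j$. The idea is to make two noisier records out of one, and to estimate $O_v$ from the first and $O_w$ from the second. Independent records would require doubling the measurement strength. Analytic continuation in their noise correlation lets us use strongly correlated records instead. Complex analysis of such power series was applied to correlation inequalities by De, Nadimpalli and Servedio~\cite{DNS}.

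Write a record of strength $\Delta$ as $m_j=B_j(\sigma)(1+\xi_j/\sqrt{\Delta_j})$, where $\xi$ is a standard Gaussian vector independent of $\sigma$. Since the prior is uniform, a gauge transformation shows that $O_v(\sigma)\av{O_v}_m=f_v(\xi)$ depends only on $\xi$. We have $|f_v|\leq1$ and $\E f_v=\E f_v^2=C_v(\Delta)$. Let $\xi'$ be a second standard Gaussian vector, with $\E\xi_i\xi'_j=\rho\delta_{ij}$. In the orthonormal Hermite basis,
\begin{equation}
 G(\rho):=\E\bigl[f_v(\xi)f_w(\xi')\bigr]=\sum_\beta\hat f_v(\beta)\hat f_w(\beta)\rho^{|\beta|}.
\end{equation}
Put $\Pi=C_v(\Delta)C_w(\Delta)$. By Cauchy--Schwarz, the series converges uniformly on the closed complex unit disc, and
\begin{equation}
 G(0)=\Pi,\qquad |G(\rho)|^2\leq\Pi\quad(|\rho|\leq1).
 \label{disc}
\end{equation}

Now take a record of strength $(1+\epsilon)\Delta$, where $0<\epsilon<1$. Make two copies of it, and add to their $j$th entries centered Gaussian noises of variance $\epsilon/[(1+\epsilon)\Delta_j]$ and mutual correlation $b\in[-1,1]$. This produces two records $m',m''$ of strength $\Delta$, with $\rho=(1+b\epsilon)/(1+\epsilon)$. Using the posterior at strength $\Delta$, set $F=\av{O_v}_{m'}\av{O_w}_{m''}$. Then $\E[FO_{v\oplus w}]=G(\rho)$, and $\E F^2\leq\min\{C_v(\Delta),C_w(\Delta)\}\leq\sqrt\Pi$. With $C'=C_{v\oplus w}((1+\epsilon)\Delta)$, Eq.~\eqref{est} gives
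\begin{equation}
 G(\rho)^2\leq C'\sqrt\Pi\qquad\text{for }\rho\in I:=\Bigl[\frac{1-\epsilon}{1+\epsilon},1\Bigr].
 \label{slit}
\end{equation}

We use the two-constants theorem~\cite[Sec.~4.3]{Ransford}. If an analytic function on a bounded simply connected domain is bounded by $M_1$, and by $M_0$ on a part of the boundary with harmonic measure $\omega$ at a given point, then its modulus at that point is at most $M_0^\omega M_1^{1-\omega}$. Our domain is the unit disc slit along $I$. The map
\begin{equation*}
 \rho\longmapsto\sqrt{\Bigl(\frac{1-\rho}{1+\rho}\Bigr)^2-\epsilon^2}
\end{equation*}
sends it conformally onto the right half plane. The two sides of the slit go to $[-i\epsilon,i\epsilon]$, and the origin goes to $\sqrt{1-\epsilon^2}$. The segment subtends the angle $2\arcsin\epsilon$ at that point, so $\omega=\frac2\pi\arcsin\epsilon$. Applying the theorem to $G^2$, we obtain from~\eqref{disc} and~\eqref{slit}
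\begin{equation*}
 \Pi^2\leq\bigl(C'\sqrt\Pi\bigr)^\omega\,\Pi^{1-\omega},
\end{equation*}
and hence $C'\geq\Pi^{1/\omega+1/2}$.

\begin{frm-thm}[Hierarchy of thresholds]\label{thm4}
For any finite CSS code with $K=0$, any Gaussian strengths $\Delta_j>0$, and $0<\epsilon<1$,
\begin{equation}
 \boxed{C_{v\oplus w}\bigl((1+\epsilon)\Delta\bigr)\geq
 \bigl[C_v(\Delta)C_w(\Delta)\bigr]^{\frac12+\frac{\pi}{2\arcsin\epsilon}} .}
 \label{main4}
\end{equation}
For a sequence of such codes and patterns, let $\Delta_c(u)\in[0,\infty]$ be the infimum of the uniform strengths at which $u$ is learnable. Then
\begin{equation}
 \boxed{\Delta_c(v\oplus w)\leq\max\{\Delta_c(v),\Delta_c(w)\}.}
 \label{ultra}
\end{equation}
\end{frm-thm}

To obtain~\eqref{ultra}, apply~\eqref{main4} at any $\Delta$ above the maximum, with $\epsilon$ arbitrarily small. Below the maximum one of the factors is not learnable, so the hierarchy can fail only at that single value. Since each of $v$, $w$ and $v\oplus w$ is the sum of the other two, the two largest of their three thresholds must coincide.

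Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering\small
\caption{The hierarchy on and off the higher Nishimori manifold. The first five rows concern all finite CSS codes and all observables.}
\label{tab}
\begin{tabular}{lll}
\toprule
Setting & Result & Source\\
\midrule
Gaussian, $\Delta=K$ & $C_{v\oplus w}\geq C_vC_w$ & Ref.~\cite{EH}\\
Gaussian, $0<\Delta\leq K$ & $C_{v\oplus w}\geq(C_vC_w)^2$ & Theorem~\ref{thm2}\\
Binary, $0\leq g\leq K$ & $C_{v\oplus w}\geq C_vC_w$ & Theorem~\ref{thm2}\\
Gaussian, $\Delta>K>0$ & Fails for some codes & Theorem~\ref{thm3}\\
Gaussian, $K=0$ & $\Delta_c(v\oplus w)\leq\max\{\Delta_c(v),\Delta_c(w)\}$ & Theorem~\ref{thm4}\\
\midrule
Mobile charges, (H1)--(H3) & $Q_{v\oplus w}\geq Q_vQ_w$ & Theorem~\ref{thm1}\\
\bottomrule
\end{tabular}
\end{table}

\section{Outlook}\label{outlook}

For mobile charges in ergodic lattice states, the long range hierarchy needs no relation between the deformation and the weak measurement. For general codes with uniform $K>0$ and Gaussian measurements, the higher Nishimori line is the exact edge of the region where the hierarchy always holds. The two statements are consistent because the counterexample rests on phase coexistence, which ergodicity excludes.

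We have not decided whether the finite inequality $C_{v\oplus w}\geq C_vC_w$ holds for Gaussian measurements with $\Delta<K$ or with $K=0$. In the latter case, the hierarchy exactly at threshold is also open for general codes. In the region $\Delta>K>0$, Theorem~\ref{thm1} does not cover extended observables, such as the X-cube box operators of Ref.~\cite{EH}. It would also be of interest to adapt the ergodic argument to non-Abelian quantum doubles, where it might constrain fusion without a positivity assumption on the interaction.

\begin{thebibliography}{99}
\bibitem{Kitaev} A.~Yu.~Kitaev, ``Fault-tolerant quantum computation by anyons,'' Ann. Phys. \textbf{303} (2003) 2.
\bibitem{Dennis} E.~Dennis, A.~Kitaev, A.~Landahl and J.~Preskill, ``Topological quantum memory,'' J. Math. Phys. \textbf{43} (2002) 4452.
\bibitem{CC} C.~Castelnovo and C.~Chamon, ``Quantum topological phase transition at the microscopic level,'' Phys. Rev. B \textbf{77} (2008) 054433.
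\bibitem{Putz} M.~P\"utz, S.~J.~Garratt, H.~Nishimori, S.~Trebst and G.-Y.~Zhu, ``Learning transitions in classical Ising models and deformed toric codes,'' Phys. Rev. Lett. \textbf{136} (2026) 190402.
\bibitem{NJ} A.~Nahum and J.~L.~Jacobsen, ``Bayesian critical points in classical lattice models,'' Phys. Rev. B \textbf{112} (2025) 235113.
\bibitem{Patil} R.~A.~Patil, M.~P\"utz, S.~Trebst, G.-Y.~Zhu and A.~W.~W.~Ludwig, ``Higher Nishimori criticality and exact results at the learning transition of deformed toric codes,'' arXiv:2604.06324.
\bibitem{Wiese} K.~J.~Wiese, A.~Das and A.~Nahum, ``Bayesian phase transition for the critical Ising model: Enlarged replica symmetry in the epsilon expansion and in 2D,'' arXiv:2604.23346.
\bibitem{Potts} R.~A.~Patil, M.~P\"utz, R.~Mukherjee, G.-Y.~Zhu, S.~Trebst and A.~W.~W.~Ludwig, ``Learning Potts models and $\mathbb Z_3$ toric codes: Higher and ordinary Nishimori criticality,'' arXiv:2608.20268.
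\bibitem{NishPure} H.~Nishimori, ``Exact mapping of a spin glass with correlated disorder to the pure Ising model,'' arXiv:2602.22657.
\bibitem{EH} H.~Ebisu and M.~Honda, ``Statistical mechanics and hierarchy of learnability in quantum codes: From generalized symmetries to non-Abelian topological orders,'' arXiv:2611.06154.
\bibitem{MNC} S.~Morita, H.~Nishimori and P.~Contucci, ``Griffiths inequalities for the Gaussian spin glass,'' arXiv:cond-mat/0403625.
\bibitem{Kitatani} H.~Kitatani, ``Griffiths inequalities for Ising spin glasses on the Nishimori line,'' arXiv:0811.0423.
\bibitem{Griffiths} R.~B.~Griffiths, ``Correlations in Ising ferromagnets. I,'' J. Math. Phys. \textbf{8} (1967) 478.
\bibitem{KS} D.~G.~Kelly and S.~Sherman, ``General Griffiths' inequalities on correlations in Ising ferromagnets,'' J. Math. Phys. \textbf{9} (1968) 466.
\bibitem{Furstenberg} H.~Furstenberg, \emph{Recurrence in Ergodic Theory and Combinatorial Number Theory}, Princeton University Press, 1981.
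\bibitem{PW} S.~D.~Pace and X.-G.~Wen, ``Position-dependent excitations and UV/IR mixing in the $\mathbb Z_N$ rank-2 toric code and its low-energy effective field theory,'' Phys. Rev. B \textbf{106} (2022) 045145.
\bibitem{VHF} S.~Vijay, J.~Haah and L.~Fu, ``Fracton topological order, generalized lattice gauge theory, and duality,'' Phys. Rev. B \textbf{94} (2016) 235157.
\bibitem{NishTwo} H.~Nishimori, ``Anomalous distribution of magnetization in an Ising spin glass with correlated disorder,'' arXiv:2410.06466.
\bibitem{FKG} C.~M.~Fortuin, P.~W.~Kasteleyn and J.~Ginibre, ``Correlation inequalities on some partially ordered sets,'' Commun. Math. Phys. \textbf{22} (1971) 89.
\bibitem{MS} E.~F.~Moore and C.~E.~Shannon, ``Reliable circuits using less reliable relays,'' J. Franklin Inst. \textbf{262} (1956) 191.
\bibitem{DNS} A.~De, S.~Nadimpalli and R.~A.~Servedio, ``Quantitative correlation inequalities via semigroup interpolation,'' arXiv:2012.12216.
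\bibitem{Ransford} T.~Ransford, \emph{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\end{thebibliography}

\appendix

\section{Derivation of~\eqref{dress}}\label{appA}

In this appendix, we turn the optimal estimator $f=\av{O_u}_m$ of $O_u$ into an estimator of $O_uB_j$. Let $f_\pm=\int f\,dW_j^\pm(m_j)$, which are functions of the outcomes other than $m_j$. Let $\E'$ denote the average over $m_j$ given $\sigma$ and the other outcomes, so that $\E'f=f_{B_j}$. By Cauchy--Schwarz and~\eqref{weak}, and since $D_j\geq1$, both signs satisfy
\begin{equation}
 f_\pm^2\leq D_j\,\E'f^2 .
\end{equation}
Because $W_j^+\neq W_j^-$, some affine function $h$ of the indicator of an event obeys $\int h\,dW_j^\pm=\pm1$. Define
\begin{equation}
 F=\frac{f_++f_-}2\,h(m_j)+\frac{f_+-f_-}2 .
\end{equation}
Then $B_j\E'F=f_{B_j}=\E'f$, and $|F|\leq(1+\|h\|_\infty)\max_\pm|f_\pm|$. It follows that
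\begin{equation}
 \E[FO_uB_j]=\E[fO_u]=C_u,\qquad
 \E F^2\leq D_j(1+\|h\|_\infty)^2C_u .
\end{equation}
Substitution into~\eqref{est} gives~\eqref{dress}, with $c_j^{-1}=D_j(1+\|h\|_\infty)^2$.

\section{Construction of the blocks}\label{appB}

Here we prove the three lemmas of Sec.~\ref{above}.

\subsection{Proof of Lemma~\ref{amp}}

Given $O$, the new records are independent with density~\eqref{attach}. In the first case $t\to0$ and $t/s\to0$, so eventually $s>t$, and
\begin{equation*}
 \E[O\theta\mid O]=\frac{s+Ot}{1+Ot}\geq\frac{s-t}2,\qquad
 \E[\theta^2\mid O]\leq\frac{2s}{1-t}.
\end{equation*}
By Chebyshev's inequality, the sign of $\sum_{i=1}^n\theta_i$ differs from $O$ with probability at most $8s/[n(1-t)(s-t)^2]$. This tends to zero.

In the second case, the joint density of the records is $L=\prod_i(1+O\theta_i)$. Under their isolated law, $L$ has mean one and second moment $(1+s)^n$. The mean of $|L-1|$ is therefore at most $\sqrt{(1+s)^n-1}$ for either value of $O$. This also tends to zero.

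\subsection{Proof of Lemma~\ref{remove}}

The \emph{elementary block} has one spin $X$ and one qubit with $B=X$. For this block $\theta=\tanh J$, and by~\eqref{lawJ} the density of $J$ is an even function times $e^{KJ/\Delta}$. Hence
\begin{equation}
 \psi:=\E\bigl[\theta\bigm||J|\bigr]=\tanh|J|\,\tanh(K|J|/\Delta).
 \label{psi}
\end{equation}
Since $0<K<\Delta$, we have $0<\psi<\theta^2$ almost surely. The parameters of the elementary block thus satisfy $0<t_0<s_0<1$.

First replace each extra factor $e^{\kappa O_u}$ by $n=\lfloor\kappa/\artanh(t_0^\ell)\rfloor$ elementary $\ell$-chains attached to $O_u$. Their contribution to the prior is proportional to $\exp[n\artanh(t_0^\ell)O_u]$, which tends to $e^{\kappa O_u}$ as $\ell\to\infty$. Their records add no information about the original spins, because $O_u$ is revealed. By~\eqref{mmse}, $C_u$ changes by at most four times the total variation distance between two joint laws of spins and record. All original correlators therefore converge, and we fix a large $\ell$.

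Next, stop revealing spins. Instead, attach $n'=\lceil(t_0s_0)^{-\ell'/2}\rceil$ elementary $\ell'$-chains to each formerly revealed spin. As $\ell'\to\infty$, we have $n't_0^{\ell'}\to0$ and $n's_0^{\ell'}\to\infty$. The new prior factors tend to one. The new records depend on the host only through the formerly revealed spins, so they are no more informative than those spins. By Lemma~\ref{amp}, they determine all of those spins with probability tending to one. Equation~\eqref{mmse} again shows that the correlators converge. The resulting model is an ordinary one.

\subsection{Proof of Lemma~\ref{switch}}

For $r\in\{2,4\}$, take free spins $X,y_1,\dots,y_r$, reveal the $y_i$, and put $z=y_1\cdots y_r$. Attach one elementary $\ell$-chain to each monomial $Xy_i$. The length $\ell$ is fixed below and is unrelated to the one in Sec.~\ref{above}. Write $\theta_i=\tanh h_i$ for the posterior mean in the $i$th isolated chain, and let $t_*=t_0^\ell$.

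Let $\E_0$ refer to independent uniform spins $X,y_i$ and independent isolated chain records. With respect to this law, the block has the normalized density
\begin{equation}
 \prod_{i=1}^r(1+Xy_i\theta_i)=e^{XH}\prod_{i=1}^r\sech h_i,\qquad H=\sum_{i=1}^ry_ih_i .
\end{equation}
Flipping $X$ and all the $y_i$ preserves this density and also $z$, since $r$ is even. Hence $\E[X\mid z]=0$. Moreover, $\E z=t_*^r$, and the posterior mean of $X$ is $\theta=\tanh H$. Put
\begin{equation*}
 a_r=\E[1-\theta^2]\in(0,1],\qquad
 b_r=\E[z(1-\theta^2)]=\E_0\Bigl[\sech H\prod_{i=1}^ry_i\sech h_i\Bigr].
\end{equation*}
Then $1-s_r=a_r$ and $1-s_r^+=(a_r+b_r)/(1+t_*^r)$, so that
\begin{equation}
 s_r-s_r^+=\frac{b_r-a_rt_*^r}{1+t_*^r}.
 \label{diff}
\end{equation}
We insert the Fourier representation $\sech H=\int\varrho(k)e^{ikH}dk$, where $\varrho(k)=\frac12\sech(\pi k/2)$. Averaging over the $y_i$ gives
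\begin{equation}
 b_r=\int\varrho(k)\,[i\phi(k)]^r\,dk,\qquad
 \phi(k)=\E_0[\sech h_1\,\sin kh_1].
\end{equation}
For $r=2$ this shows that $b_2\leq0$, and~\eqref{diff} yields $s_2^+>s_2$ for every $\ell$.

For $r=4$, write $\phi(k)=\E_0[\theta_1R_k]$, with $R_k=\sin(kh_1)/\sinh h_1$. The function $R_k$ depends only on $|\theta_1|$, is bounded by $|k|$, and tends to $k$ as $\theta_1\to0$. The variable $\theta_1$ is a product of $\ell$ independent elementary factors. Conditioning on their absolute values and using~\eqref{psi}, we find
\begin{equation}
 \frac{\phi(k)}{t_*}=\E_0\Bigl[R_k\prod_{l=1}^\ell\frac{\psi_l}{t_0}\Bigr].
\end{equation}
The weights $\psi_l/t_0$ are positive and have mean one. They define a new product law, under which $|\theta_1|$ is a product of $\ell$ independent variables in $(0,1)$ with a common law that does not depend on $\ell$. Thus $|\theta_1|\to0$ in probability, and $\phi(k)/t_*\to k$ as $\ell\to\infty$. By Fatou's lemma,
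\begin{equation}
 \liminf_{\ell\to\infty}\frac{b_4}{t_*^4}\geq\int\varrho(k)k^4\,dk=\sech^{(4)}(0)=5 .
\end{equation}
For large $\ell$ we therefore have $b_4>t_*^4\geq a_4t_*^4$, and~\eqref{diff} gives $s_4^+<s_4$.

\end{document}
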